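# A convergence theorem for the p-delta rule: one perceptron and a table

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallel perceptrons are universal approximators, and the p-delta rule of Auer, Burgsteiner and Maass trains them with one broadcast signal that takes three values. We ask whether this rule stops, and which function it has learned when it does. We answer both questions for wide, randomly initialized parallel perceptrons whose margin is small and strongly enforced. For every finite set of distinct normalized inputs and arbitrary targets, the unmodified rule stops with high probability at a zero of its error function. This holds for classification and regression, for online and batch updates, and with polynomial width and running time. On unseen inputs, however, training adds only a linear function to the initial vote count, up to an error of order $n^{1/3}$ for $n$ perceptrons. The trained network thus behaves like a single perceptron together with a table of the training examples. In particular, it fits samples of XOR without learning XOR.

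*Keywords:* Parallel perceptrons; p-delta rule; Committee machines; Convergence; Generalization

## 1. Introduction

The classical delta rule comes with a convergence theorem (Novikoff, 1962), but a single perceptron represents few functions. Committees of perceptrons represent far more, but their classical training procedures came without such a theorem (Nilsson, 1990).

Auer, Burgsteiner, and Maass (2008) proved that these committees, which they call parallel perceptrons, are universal approximators. They also introduced the p-delta rule, in which all perceptrons receive the same error signal and each tries to keep a margin around its hyperplane clear of examples. They showed that the rule follows the gradient of an error function. That function is discontinuous, so convergence does not follow. The generalization bounds of Anthony (2007) apply once large margins have been reached, and do not say what training will reach.

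We show that, for suitable values of its parameters, the p-delta rule fits every finite training set. We also determine what the resulting network does elsewhere.

Two observations lead to these results. The first is that the margin, which was introduced for stability, acts as a ratchet. If it is enforced strongly enough, a vote that an example has won is never lost to the other examples.

The second concerns the perceptrons whose hyperplanes pass close to an input $z$. An error on a different example moves half of them, and its average effect on the vote for $z$ is linear in $z$. An error on $z$ itself moves all those that still vote wrongly. This surplus lets the network store arbitrary targets, but unseen inputs do not receive it.

Several ingredients come from earlier work. That wide networks can be trained while few units change sign is the basis of tangent kernel analyses (Jacot, Gabriel, & Hongler, 2018; Du, Zhai, Póczos, & Singh, 2019). Our final counting argument is Novikoff's, in the form used by Freund and Schapire (1999), who give each example an extra coordinate. Here the network supplies these coordinates itself. Decompositions of interpolating predictors into a simple and a spiky part are surveyed by Bartlett, Montanari, and Rakhlin (2021).

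The closest results for threshold units concern surrogate gradients. Yin et al. (2019) and Long, Yin, and Xin (2021) prove convergence under distributional or structural assumptions on the data. Eilers, Memmesheimer, and Goedeke (2024) derive a tangent kernel for such training. The preprint arXiv:2612.41547 obtains zero loss on arbitrary grid-valued labels when all layers are trained, and arXiv:2612.38260 studies kernels generated by threshold crossings in low-bit training. Ying (2026) shows that the identity surrogate, started at zero, gives a classifier that is linear everywhere, including on the training set. These results do not cover the p-delta rule, whose margin steps continue on correctly classified examples.

Section 2 states the results and Section 3 proves them. Section 4 draws consequences for generalization. Our convergence theorem needs a large margin weight $\mu$. Section 5 treats the customary value $\mu=1$, at the price of a change to the rule.

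## 2. The p-delta rule fits every training set

Let $\operatorname{sgn}(u)=1$ for $u\ge0$ and $\operatorname{sgn}(u)=-1$ otherwise. A parallel perceptron with unit weight vectors $\alpha_1,\dots,\alpha_n\in\mathbb R^d$, $d\ge3$, computes
$$f_i(z)=\operatorname{sgn}(\alpha_i\cdot z),\qquad p(z)=\sum_{i=1}^n f_i(z),\qquad \hat o(z)=s(p(z)).$$
For *classification*, $s=\operatorname{sgn}$ and the targets are $\pm1$. For *regression*, $s(p)=\operatorname{clip}(p/\rho)$, where clip truncates to $[-1,1]$, and the targets lie in $[-1,1]$. In formulas that cover both cases we put $\rho=0$ for classification.

Fix an accuracy $\varepsilon\in(0,1]$. The *signal* for an example $(z,o)$ is $\sigma=1$ if $\hat o<o-\varepsilon$, $\sigma=-1$ if $\hat o>o+\varepsilon$, and $\sigma=0$ otherwise. A nonzero signal is a *mistake*. The p-delta rule (Auer et al., 2008, Fig. 1) is
$$\alpha_i\leftarrow\frac{\alpha_i+\eta\Delta_i}{\|\alpha_i+\eta\Delta_i\|},\qquad
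\Delta_i=\begin{cases}\sigma z&\text{if }f_i(z)=-\sigma,\\ \mu f_i(z)\,z&\text{if }f_i(z)\ne-\sigma\text{ and }|\alpha_i\cdot z|<\gamma,\\ 0&\text{otherwise.}\end{cases}$$
We call the first case a *delta step* and the second a *margin step*.

The examples $(z_1,o_1),\dots,(z_m,o_m)$ are split into batches of size at most $b$, which are presented in a fixed cyclic order. In one *round* the contributions of a batch to $\Delta_i$ are added and the update is made. One cycle is an *epoch*. Thus $b=1$ gives online learning, and a single batch gives batch learning. The initial weights are independent and uniform on the unit sphere, and $p_0$ denotes the initial vote count.

The rule *stops* when $|\hat o(z_k)-o_k|\le\varepsilon$ and $|\alpha_i\cdot z_k|\ge\gamma$ for all $i$ and $k$. These states are exactly the common zeros of the error functions of Auer et al. for the $m$ examples. No update occurs afterwards.

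We assume that $\|z_k\|=1$, and that the Gram matrix of any three or fewer training inputs has all eigenvalues at least $\lambda\in(0,1]$. In particular, $|z_j\cdot z_k|\le1-\lambda$ for $j\ne k$. Such a $\lambda$ exists whenever the inputs are distinct and share a nonzero bias coordinate, because three points of a sphere are never collinear. Any finite set of distinct inputs with a bias takes this form after scaling and appending one coordinate.

Let $\beta\in(0,1)$ and $\zeta=c\beta\lambda^2/m^2$, where $c>0$ is a sufficiently small absolute constant. The positive parameters of the rule are required to satisfy
$$n\ge\zeta^{-9},\qquad \mu\ge\frac{3m}{\lambda},\qquad \eta\mu\le\gamma\le\frac{\zeta\,n^{-1/3}}{\sqrt d},\tag{1}$$
and, for regression only,
$$\frac{\sqrt n+\sqrt d\,mn\eta}{\varepsilon}\le\rho\le\zeta n^{2/3}.\tag{2}$$

Let $\kappa$ be the density at $0$ of one coordinate of a uniform unit vector. It satisfies $\sqrt d/4\le\kappa\le\sqrt d/2$. Put
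$$\nu=\frac{\rho+3\sqrt{mn/\beta}}{\kappa n}.$$
For regression let $\Gamma=m$. For classification let
$$\Gamma=\min_{v\in\mathbb R^d}\Big(\|v\|^2+\sum_k(1-o_k\,v\cdot z_k)_+^2\Big)\le m.$$

**Theorem 2.1** (Convergence). *Assume (1), and for regression also (2). There is an event $\mathcal G$ of probability at least $1-\beta$ on which the following hold.*

*(a) The successive signals of each example have the form $\sigma,\dots,\sigma,0,0,\dots$*

*(b) The total number of mistakes is at most $\Gamma(b+1+2\nu/\eta)$.*

*(c) The rule stops within $1/\eta$ epochs.*

At any time, let $a_k^+$ and $a_k^-$ be $\eta$ times the numbers of signals $+1$ and $-1$ that example $k$ has produced. Put
$$a_k=a_k^+-a_k^-,\qquad w=\sum_k a_kz_k.$$
A single perceptron would have the weight vector $w$ if it started at zero and added $\eta\sigma z$ at every broadcast.

For a unit vector $z$ let $\lambda(z)=1-\max\{|z\cdot z_k|:z_k\ne z\}$, where an empty maximum is $0$. The letter $C$ denotes absolute constants.

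**Theorem 2.2** (The learned function). *Under the same assumptions, let $z\ne\pm z_1,\dots,\pm z_m$ be a unit vector. There is a random variable $R(z)\ge0$ with $\mathbb E R(z)\le Cn^{1/3}/\lambda(z)$ such that on $\mathcal G$, at all times,*
$$|p(z)-p_0(z)-\kappa n\,w\cdot z|\le R(z).$$

**Remark 2.3.** (a) The conditions can be met with $n$ and $1/\eta$ polynomial in $m,d,1/\lambda,1/\beta,1/\varepsilon$. For fixed data and fixed $\mu\ge3m/\lambda$, they hold for all large $n$ with
$$\gamma=n^{-2/5},\qquad \eta=n^{-9/20},\qquad\text{and, for regression, }\rho=n^{3/5}.\tag{3}$$

(b) With the choice (3), online classification makes at most $(2+o(1))\Gamma$ mistakes, and hence at most $(2+o(1))m$ for any labels.

(c) The error in Theorem 2.2 is of smaller order than the initial vote count, whose standard deviation is $\sqrt n$.

## 3. Analysis of a run

Put
$$h=\frac{\beta\lambda\,n^{-1/3}}{12m\sqrt d},\qquad H=\frac{\lambda h}{32}.$$
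For small $c$, condition (1) gives $H\ge100m\zeta n^{-1/3}/\sqrt d$ and $3\sqrt{mn/\beta}\le\zeta n^{2/3}$. Together with (2), the latter gives $\nu\le8\zeta n^{-1/3}/\sqrt d$. Consequently
$$3h\le\lambda/4,\qquad m\eta\le\gamma\le\frac H{100m},\qquad m\big(2\nu+(m+1)\eta\big)\le H.\tag{4}$$

Suppose that the Gram matrix of unit vectors $v_1,\dots,v_r$ has all eigenvalues at least $\lambda'$. Then a uniform unit vector $\alpha$ satisfies
$$\Pr\big(|\alpha\cdot v_l|\le h\text{ for all }l\big)\le2\big(2h\sqrt{d/\lambda'}\big)^r.\tag{5}$$
To see this, write $\alpha=g/\|g\|$ with $g$ standard Gaussian. The event $\|g\|^2\le2d$ is independent of $\alpha$ and has probability at least $1/2$. The density of $(g\cdot v_l)_l$ is at most $(2\pi\lambda')^{-r/2}$. Integrating over a cube of side $2h\sqrt{2d}$ gives (5).

Let $\alpha_i(t)$ be the weight vector after $t$ rounds, and let
$$S_i=\{k:|\alpha_i(0)\cdot z_k|\le h\}.$$
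By (5), the probability that some $S_i$ has three or more elements is at most $2\binom m3(\beta/(6m))^3\le\beta/4$. In Lemmas 3.1, 3.2 and 3.4 we assume that $|S_i|\le2$ for all $i$.

Let $M_T$ be the number of mistakes in the first $T$ rounds. We call $T$ *early* if $\eta M_T\le H$. We will see that on $\mathcal G$ all times are early.

### 3.1. Keeping the weights near their initial values

Fix a perceptron $i$. If it receives $e_t$ delta steps and $r_t$ margin steps in round $t$, put $\ell_t=\eta(e_t+\mu r_t)$.

**Lemma 3.1.** *Let $T$ be early. Then $\sum_{t\le T}\ell_t\le15H/\lambda$ and $\|\alpha_i(T)-\alpha_i(0)\|\le15h/16$. For $k\notin S_i$, the vote $f_i(z_k)$ has not changed, and example $k$ has given perceptron $i$ no margin step. If $z$ is a unit vector with $|\alpha_i(0)\cdot z|\le h$, then in every round $t\le T$*
$$\big|\alpha_i(t)\cdot z-\alpha_i(t-1)\cdot z-\eta\Delta_i\cdot z\big|\le3h\ell_t\le\lambda\ell_t/4.\tag{6}$$

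**Proof.** Assume the claims up to time $t-1$. For $k\notin S_i$ we have $|\alpha_i(t-1)\cdot z_k|>h/16\ge\gamma$. So the margin steps of round $t$ come from $S_i$, and $\ell_t\le H+2\gamma\le h/16$.

The norm $N=\|\alpha_i(t-1)+\eta\Delta_i\|$ satisfies $|N-1|\le\ell_t$, and
$$\alpha_i(t)=\alpha_i(t-1)+\eta\Delta_i+(1-N)\alpha_i(t).$$
Hence the weight vector moves by at most $2\ell_t$. If $|\alpha_i(0)\cdot z|\le h$, then $|\alpha_i(t)\cdot z|\le3h$, and the same identity gives (6).

Now consider
$$Q=\sum_{k\in S_i}\big(2\gamma-|\alpha_i\cdot z_k|\big)_+\in[0,4\gamma].$$
In each term we account first for that example's own margin step, and then use that the term is 1-Lipschitz in $\alpha_i\cdot z_k$. A margin step lowers its own term by exactly $\eta\mu$, because $\eta\mu\le\gamma$. It raises the other term, if there is one, by at most $(1-\lambda)\eta\mu$. A delta step raises $Q$ by at most $2\eta$. By (6), normalization raises it by at most $\lambda\ell_t/2$. So the change of $Q$ in round $t$ is at most
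$$-\tfrac12\lambda\eta\mu\,r_t+\tfrac52\eta\,e_t.$$

Summing over the rounds gives $\eta\mu\sum_{t'\le t}r_{t'}\le(8\gamma+5H)/\lambda$. Therefore $\sum_{t'\le t}\ell_{t'}\le15H/\lambda=15h/32$. The displacement is at most twice this, so no vote outside $S_i$ changes. ■

### 3.2. Protecting the votes

**Lemma 3.2.** *Let $t<t'$ be consecutive rounds in which example $j$ is presented, and let $t'-1$ be early. If perceptron $i$ receives no delta step from $j$ in round $t$, then it casts the same vote on $z_j$ in rounds $t$ and $t'$.*

**Proof.** By Lemma 3.1 we may assume $j\in S_i$. Let $f$ be the vote in round $t$. Either $f\,\alpha_i\cdot z_j\ge\gamma\ge\eta\mu$, or a margin step adds $\eta\mu$ to this nonnegative number.

Every other example is presented once in rounds $t,\dots,t'-1$. At most one of them causes a margin step, and the sum of the $\ell$'s over these rounds is at most $\eta(m+2\mu)$. By (6),
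$$\begin{aligned}f\,\alpha_i(t'-1)\cdot z_j&\ge\eta\mu-(1-\lambda)\eta\mu-m\eta-\tfrac\lambda4\eta(m+2\mu)\\&\ge\eta\big(\tfrac12\lambda\mu-\tfrac54m\big)>0.\qquad■\end{aligned}$$

### 3.3. Counting the votes

Fix a unit vector $z$ with $\lambda(z)>0$. It may be a training input. Write
$$\alpha_i(0)=u_iz+\sqrt{1-u_i^2}\;\theta_i.$$
Here $\theta_i$ is a uniform unit vector in $z^\perp$. It is independent of $u_i$, which has density $\varphi(u)=\kappa(1-u^2)^{(d-3)/2}$.

In the following definitions $a^+$ and $a^-$ range over all nonnegative vectors with $\sum_k(a_k^++a_k^-)\le H$, and $y$ ranges over $[-h/2,h/2]$. Let
$$D_i=\sum_k(z\cdot z_k)\Big(a_k^+\mathbf 1[\theta_i\cdot z_k\le0]-a_k^-\mathbf 1[\theta_i\cdot z_k\ge0]\Big),$$
$$q(y)=\sum_i\operatorname{sgn}(u_i+D_i+y).$$
If $z=z_j$, both indicators in the $j$th term equal $1$. Put $L=w\cdot z+a_j$ in that case, and $L=w\cdot z$ if $z$ is not a training input.

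Call $i$ *exceptional* if $|u_i|\le h$ and $S_i$ contains some $k$ with $z_k\ne z$. Call $i$ *plain* if $|u_i|\le h$ and it is not exceptional. Let $X$ be the number of exceptional perceptrons, and define
$$R(z)=\sup_{a^\pm,\,y}\big|q(y)-p_0(z)-\kappa n(L+2y)\big|+2X+4\kappa nh^2.\tag{7}$$
This random variable depends only on the initial weights.

**Lemma 3.3.** $\mathbb E R(z)\le Cn^{1/3}/\lambda(z)$.

**Proof.** By (5), $\mathbb EX\le8nmdh^2/\lambda(z)\le n^{1/3}/\lambda(z)$. Also $\kappa nh^2\le n^{1/3}$. It remains to bound the supremum.

Let $g_i=\operatorname{sgn}(u_i+D_i+y)-\operatorname{sgn}(u_i)$, so that $q(y)-p_0(z)=\sum_ig_i$. For $z_k\ne z$, the variable $\theta_i\cdot z_k$ is symmetric and almost surely nonzero. Hence $\mathbb ED_i=L/2$. Moreover $|D_i+y|\le h$, and
$$\mathbb E[g_i\mid\theta_i]=2\int_0^{D_i+y}\varphi(u)\,du.$$
Since $|\varphi(u)-\kappa|\le\kappa du^2$, we obtain $|\mathbb Eg_i-\kappa(L+2y)|\le2\kappa dh^3\le1/n$.

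For the fluctuations we use Dudley's bound for VC classes (see Vershynin, 2018, Section 8.3). If $F\subseteq\{\pm1\}^N$ has VC dimension at most $V$, where $V\ge1$, and the $\epsilon_i$ are independent random signs, then
$$\mathbb E\max_{f\in F}\Big|\sum_i\epsilon_if_i\Big|\le C\sqrt{VN}.$$

Only the $N$ perceptrons with $|u_i|\le h$ can have $g_i\ne0$, and $\mathbb EN\le2\kappa hn\le n^{2/3}/m$. For fixed initial weights, $u_i+D_i+y$ is affine in the $2m+1$ parameters. The resulting sign vectors therefore have VC dimension at most $2m+2$. Symmetrization and Dudley's bound, applied conditionally on the weights, give
$$\mathbb E\sup\Big|\sum_i(g_i-\mathbb Eg_i)\Big|\le2\,\mathbb E\sup\Big|\sum_i\epsilon_ig_i\Big|\le C\,\mathbb E\sqrt{mN}\le Cn^{1/3}.\qquad■$$

**Lemma 3.4.** *Let $T$ be early, and evaluate $D_i$ at the actual values of $a^\pm$ after $T$ rounds.*

*(a) If $|u_i|>h$, then $f_i(z)=\operatorname{sgn}(u_i)=\operatorname{sgn}(u_i+D_i+y)$ for all $|y|\le h/2$.*

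*(b) Let $i$ be plain. If $z=z_j$, assume also that each presentation of $j$ so far has contributed $\sigma z_j$ to $\Delta_i$, where $\sigma$ was its signal. Then*
$$|\alpha_i(T)\cdot z-u_i-D_i|<2h^2.\tag{8}$$

**Proof.** Part (a) follows from Lemma 3.1 and $|D_i+y|\le h$.

For (b), let $z_k\ne z$. Then $|\alpha_i(0)\cdot z_k|>h\ge|u_i\,z\cdot z_k|$, so $\alpha_i(0)\cdot z_k$ and $\theta_i\cdot z_k$ have the same strict sign. By Lemma 3.1 this sign remains the vote on $z_k$, and $k$ causes no margin step. The total contribution of $k$ to $\eta\Delta_i\cdot z$ is thus the $k$th term of $D_i$. If $z=z_j$, the same holds for the $j$th term by assumption. By (6), the normalization errors add up to at most $3h\cdot15h/32<2h^2$. ■

### 3.4. Bounding the number of mistakes

**Proof of Theorem 2.1.** Let $\mathcal G$ be the event that $|S_i|\le2$ for all $i$ and that
$$|p_0(z_j)|\le2\sqrt{mn/\beta}\quad\text{and}\quad R(z_j)\le\sqrt n\qquad\text{for all }j.$$
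Each of these three requirements fails with probability at most $\beta/4$. The first was treated above, and the second follows from Chebyshev's inequality. For the third, Lemma 3.3 and Markov's inequality give the bound $Cmn^{-1/6}/\lambda\le Cc\beta$.

Work on $\mathcal G$, and let $\Phi=\|w\|^2+\sum_ka_k^2$. We prove by induction on $T$ that $T$ is early, that the signals so far are consistent with (a), and that
$$\Phi\le\eta M_T\big(2\nu+(b+1)\eta\big).\tag{9}$$
This is clear for $T=0$. Assume it for $T$, and let $j$ be presented in round $T+1$. We apply Section 3.3 with $z=z_j$.

*A zero signal stays zero.* If the previous signal of $j$ was $0$, then by Lemma 3.2 all votes on $z_j$ are the same as they were then.

*A signal is never reversed.* In classification every nonzero signal of $j$ equals $o_j$. In regression, suppose that $j$ has been presented before and that all its signals were $+1$. The case $-1$ is symmetric.

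Consider a plain perceptron whose vote has changed since the previous presentation. By Lemma 3.2 it now votes $+1$ and received a delta step at every earlier presentation of $j$. So (8) holds both at the previous presentation and now. In between, $D_i$ has changed by at most $m\eta$. With the current value of $D_i$, this gives
$$u_i+D_i-2h^2-m\eta<0<u_i+D_i+2h^2.$$
Perceptrons with $|u_i|>h$ do not change their votes. Hence $p(z_j)$ has increased by at most
$$q(2h^2)-q(-2h^2-m\eta)+2X\le2\kappa nm\eta+2R(z_j)\le2\varepsilon\rho,$$
where we used (7) and (2). The output was below $o_j-\varepsilon$ and has risen by at most $2\varepsilon$. So the new signal is not $-1$, and (a) is preserved.

*Every mistake gives a linear inequality.* Suppose that the new signal of $j$ is $\sigma\ne0$. Then all its earlier signals were $\sigma$. By Lemma 3.2, a plain perceptron that now votes $-\sigma$ received a delta step at each earlier presentation. By (8), its term in $q(-2\sigma h^2)$ is also $-\sigma$. Together with Lemma 3.4(a), this yields
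$$\begin{aligned}\sigma p(z_j)&\ge\sigma q(-2\sigma h^2)-2X\\&\ge\sigma p_0(z_j)+\kappa n\,\sigma(w\cdot z_j+a_j)-R(z_j).\end{aligned}$$
The signal $\sigma$ implies $\sigma p(z_j)\le\rho$. Therefore
$$\sigma(w\cdot z_j+a_j)\le\nu.\tag{10}$$

*Completing the induction.* Let $W$ be the set of mistakes in round $T+1$, with signals $\sigma_j$. By (10), the increase of $\Phi$ is
$$2\eta\sum_{j\in W}\sigma_j(w\cdot z_j+a_j)+\eta^2\Big(\Big\|\sum_{j\in W}\sigma_jz_j\Big\|^2+|W|\Big)\le\eta|W|\big(2\nu+(b+1)\eta\big).$$
This proves (9) for $T+1$.

No signal has been reversed, so $\eta M_{T+1}=\sum_k|a_k|\le\sqrt{m\Phi}$. In classification $|a_k|=o_ka_k$. For any $v$, with $\xi_k=(1-o_kv\cdot z_k)_+$, we then have
$$\sum_k|a_k|\le v\cdot w+\sum_k\xi_k|a_k|\le\sqrt{(\|v\|^2+\|\xi\|^2)\,\Phi}.$$
In both cases $\eta M_{T+1}\le\sqrt{\Gamma\Phi}$. Now (9) and (4) give
$$\eta M_{T+1}\le\Gamma\big(2\nu+(b+1)\eta\big)\le H.\tag{11}$$
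This completes the induction and proves (a) and (b).

By (a), the epochs that contain a mistake form an initial segment, of length at most $H/\eta$. After them, a perceptron that receives no step for a whole epoch has a clear margin and is never updated again. By Lemma 3.1, each perceptron makes at most $15H/(\lambda\eta\mu)\le5H/\eta$ margin steps. So the rule stops within $6H/\eta\le1/\eta$ epochs. ■

**Proof of Theorem 2.2.** On $\mathcal G$ all times are early. Since $z$ is not a training input, (8) holds for every plain perceptron. With Lemma 3.4(a) this gives
$$q(-2h^2)-2X\le p(z)\le q(2h^2)+2X.$$
The claim follows from (7) and Lemma 3.3. ■

## 4. The trained network generalizes like a single perceptron

When the rule has stopped, every input at distance less than $\gamma$ from $z_k$ receives the same output as $z_k$. This is the table. We now describe the output at a fixed unseen input.

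**Corollary 4.1.** *Fix a training set, a value $\mu\ge3m/\lambda$, and a unit vector $z\ne\pm z_1,\dots,\pm z_m$. Use the parameters (3) and let $n\to\infty$. The rule stops with probability tending to $1$, and its final state satisfies the following.*

*(a) In regression, $\hat o(z)-\operatorname{clip}(v\cdot z)\to0$ in probability, where $v=\kappa nw/\rho$.*

*(b) In classification, $\Pr\big(w\cdot z\ne0\text{ and }\hat o(z)\ne\operatorname{sgn}(w\cdot z)\big)\to0$.*

**Proof.** For each fixed $\beta$, both theorems apply once $n$ is large, and $\mathbb E(|p_0(z)|+R(z))=O(\sqrt n)$. Since $\sqrt n=o(\rho)$, part (a) follows.

In classification $\nu/\eta\to0$, so on $\mathcal G$ there are at most $m(b+2)$ mistakes for large $n$. Thus $w/\eta$ lies in a finite set that does not depend on $n$. A nonzero value of $\kappa n\,w\cdot z$ therefore has order at least $n\eta=n^{11/20}$, which dominates $\sqrt n$. Since $\beta$ was arbitrary, (b) follows. ■

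The next result holds for all parameters allowed by (1), and it includes runs with $w=0$.

Take the inputs $(x,1)/\sqrt d$ with $x\in\{\pm1\}^{d-1}$, and the XOR target $x_1x_2$. The three perceptrons $\operatorname{sgn}(x_1+x_2-1)$, $\operatorname{sgn}(-x_1-x_2-1)$ and $+1$ compute this target with clear margin $1/\sqrt{3d}$.

One can take $\lambda=1/d$ for these inputs. Indeed, the matrix formed by three distinct rows $(x,1)$ contains at least three of the four columns in $\{\pm1\}^3$, counted up to sign. The outer products of all four add up to $4I$, so any three add up to at least $I$. Also, distinct inputs satisfy $|z\cdot z'|\le1-2/d$.

**Corollary 4.2.** *Train for classification on any $m$ distinct examples of XOR, with parameters satisfying (1) for $\lambda=1/d$. With probability at least $1-\beta$ the rule stops with no training error. Yet the expected fraction of inputs that are misclassified after $\lceil1/\eta\rceil$ epochs is at least*
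$$\tfrac18-C\sqrt\beta-m2^{-d}.$$

**Proof.** Fixing $x_3,\dots,x_{d-1}$ splits the inputs into $2^{d-3}$ quadruples. At most $m$ of them contain a training input. Let $Z$ be any other quadruple, and let $o(z)$ denote the target. Since $\sum_{z\in Z}o(z)z=0$, the linear term of Theorem 2.2 cancels. On $\mathcal G$ we obtain
$$\sum_{z\in Z}o(z)p(z)\le Y+\sum_{z\in Z}R(z),\qquad Y=\sum_{z\in Z}o(z)p_0(z).$$

The variable $Y$ is a sum of $n$ independent, identically distributed, symmetric variables with values in $\{0,\pm2\}$. Represent an initial weight vector by a standard Gaussian $g$. Its votes on $Z$ are the signs of $G\pm g_1\pm g_2$, where $G\sim N(0,d-2)$ is independent of $g_1$ and $g_2$. If $|g_1|,|g_2|,|G|\in(1,2)$, exactly three of these votes agree. So each summand is nonzero with probability at least $1/(C\sqrt d)$.

Put $\tau=dn^{1/3}/\sqrt\beta$. The Berry–Esseen theorem and the inequality $n^{1/6}\ge d^3\beta^{-3/2}$ give
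$$\Pr(Y<-\tau)\ge\tfrac12-\frac{C\tau d^{1/4}}{\sqrt n}\ge\tfrac12-C\beta.$$
Markov's inequality gives $\Pr\big(\sum_{z\in Z}R(z)>\tau\big)\le C\sqrt\beta$. Hence $\sum_{z\in Z}o(z)p(z)<0$ with probability at least $1/2-C\sqrt\beta$. In that case one of the four inputs is misclassified. Averaging over the quadruples proves the claim. ■

## 5. Further analysis: the value $\mu=1$

Auer et al. used $\mu=1$ and batch updates in their experiments. We have not proved that the unmodified rule converges for this value.

Lemmas 3.1, 3.3 and 3.4 do not use the lower bound on $\mu$. So the estimate of Theorem 2.2 remains valid for every $\mu>0$, as long as there have been at most $H/\eta$ mistakes. These lemmas also remain valid if some margin steps are omitted. This gives convergence for $\mu=1$ if the margin is cleared after the outputs have been corrected.

**Proposition 5.1.** *Consider batch classification with $\mu=1$. Omit the margin steps caused by zero signals until the first epoch without a mistake. Suppose that $n\ge\zeta^{-12}$, $\gamma=\zeta n^{-1/3}/\sqrt d$ and $\eta\le\gamma/(16m^2)$. Then on $\mathcal G$ this procedure stops, and the conclusion of Theorem 2.2 holds.*

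**Proof.** For small $c$ the assumptions give $\nu\le\gamma/(16m)$. We show by induction that $\eta M_T\le\gamma/4$ throughout the first stage.

If this holds at time $T$, then $T$ is early and each weight vector has travelled at most $\gamma/2$. A perceptron that is plain for $z_j$ and now votes $-o_j$ has therefore never had $o_j\alpha_i\cdot z_j\ge\gamma$. It has received $o_jz_j$ at every mistake on $j$, as a delta step or as a margin step, and nothing else from $j$. So (8) holds for it.

The derivation of (10), (9) and (11) now applies as before. It gives $\eta M_{T+1}\le m(2\nu+(m+1)\eta)\le\gamma/4$. Thus the first stage ends.

In a round with only zero signals there are no delta steps. The computation in Lemma 3.2 then gives the lower bound $\eta-(1-\lambda)\eta-\lambda\eta/2>0$. So no vote on a training input changes, and all later signals are zero. All times are therefore early, which is what the proof of Theorem 2.2 needs. Lemma 3.1 bounds the number of remaining margin steps. ■

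## 6. Discussion

A broadcast signal with three values suffices to fit arbitrary finite data with a single layer of perceptrons, and the p-delta rule achieves this in its published form. In our proof the clear margin is what makes the rule converge, since it prevents examples from taking votes away from each other.

In the same range of parameters, the nonlinear part of what is learned stays near the training inputs. A zero of the error function is therefore no evidence that a nonlinear concept has been found. This is consistent with the bounds of Anthony (2007), which are uninformative for so many perceptrons and such small margins. It also says nothing against the experiments of Auer et al., which used three perceptrons.

Two questions remain open. Does the unmodified rule with $\mu=1$ stop on every training set, for suitable $n$, $\gamma$ and $\eta$? And how large must the margin be before a wide parallel perceptron generalizes nonlinearly?
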